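\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{Spatial scan estimators, convex windows\\ and the limits of linear complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial scan estimator of Langovoy, Habeck and Sch\"olkopf is the smallest average of an $N\times N$ image over the translates of a square window. It can be computed in $O(N^2)$ operations, whatever the size of the square. We determine the convex windows to which this property extends. We consider exact, worst-case computation on real-valued images, with windows at most half as wide as the image. The operations are additions, subtractions, comparisons, and multiplications by algebraic constants, which are charged according to their logarithmic height. In this model the cost per pixel lies between constant multiples of $\log\nu$ and $\nu$, where $\nu$ is the number of pixels of half-plane depth at most two in the window. As a consequence, the dilates of a fixed convex shape can be scanned at bounded cost per pixel if and only if the shape is a polygon with rational slopes. For a disc of radius $r$ the cost has exact order $N^2\log r$, which the Fast Fourier Transform attains. The main tool is a lower bound, with sharp leading constant, for a logarithmic mean of the Fourier transform of a convex lattice set.
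\end{abstract}

\section{Statistical and computational model}\label{sec:model}

An image consists of real numbers $Y_k$, indexed by the pixels $k$ of the screen $\Lambda=\{0,\dots,N-1\}^2$. In the model of \citet{LHS},
\[
Y_k=Im_k+\varepsilon_k ,
\]
where the noise is centered and i.i.d., and $Im_k$ equals an unknown level $a$ on the background and a larger level on the particles. These authors estimate $a$ by sliding a square over the screen and keeping the smallest average. Their consistency theorem needs a square that grows with $N$, and their Theorem~1 shows that the growth is free: $O(N^2)$ operations suffice for squares of every size.

They also point out that the square is one instance of a nearest neighbour scan. Other instances are equally natural. Euclidean neighbourhoods are discs, which are the customary windows of spatial statistics \citep{Kulldorff}. We ask how far the linear bound extends beyond squares.

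\begin{definition}
A \emph{window} is a finite set $W\subset\Z^2$ that is not contained in a line. It is \emph{convex} if $W=\conv(W)\cap\Z^2$. Its \emph{width} $d$ is the least integer such that a translate of $W$ lies in $\{0,\dots,d-1\}^2$, and we place $W$ in this square. Put $T=\{t\in\Z^2: W+t\subseteq\Lambda\}$. The \emph{spatial scan estimator} with window $W$ is
\[
\widehat a_W=\frac1{|W|}\,\min_{t\in T}S_t,\qquad\text{where}\quad S_t=\sum_{w\in W}Y_{t+w}.
\]
\end{definition}

We assume throughout that
\begin{equation}\label{eq:width}
N\ge 2d,\qquad\text{so that}\quad N^2/4+1\le |T|\le N^2 .
\end{equation}
A lower bound requires a precise list of operations. The following list contains what is used both by running sums and by the Fast Fourier Transform (FFT).

\begin{definition}\label{def:alg}
An \emph{algorithm} is a finite rooted tree, which may depend on $N$ and $W$ in any way. The values \emph{available} at a node are the $Y_k$, all real constants, and the results of the preceding nodes. An inner node does one of the following.
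\begin{itemize}
\item It adds or subtracts two available values, at cost $1$.
\item It branches on the sign ($-$, $0$ or $+$) of an available value, at cost $1$.
\item It multiplies an available value by a real algebraic number $\lambda$, at cost $1+\log_2H(\lambda)$.
\end{itemize}
Each leaf returns an available value. We write $\Cost_N(W)$ for the infimum of the worst-case cost over the algorithms that return $\widehat a_W$ for all $Y\in\R^\Lambda$.
\end{definition}

Here $H$ is the absolute Weil height, whose definition is recalled in (\ref{eq:height}). A reduced fraction $m/n$ has height $\max(|m|,|n|)$, so a rational multiplier costs about its number of binary digits. Merely bounding $|\lambda|$ would be ineffective, since rescaling a value does not change its sign. Remark~\ref{rem:scope} discusses the role of this charge.

Section~\ref{sec:upper} introduces a geometric parameter $\nu(W)$ and gives two algorithms. Sections~\ref{sec:lower} and~\ref{sec:main} show that convex windows have bounded cost per pixel exactly when $\nu(W)$ is bounded (Theorem~\ref{thm:main}). Section~\ref{sec:shapes} applies this to discs and polygons (Theorem~\ref{thm:shapes}). The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute except in Section~\ref{sec:shapes}.

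\section{Spatial scan estimators with convex windows}\label{sec:upper}

\subsection{Shallow pixels}

\begin{definition}
A pixel $w\in W$ is \emph{shallow} if some closed half-plane contains $w$ and at most one other pixel of $W$. The number of shallow pixels is denoted by $\nu=\nu(W)$.
\end{definition}

These are the pixels of half-plane (Tukey) depth at most two. The vertices of $\conv(W)$ are shallow, so $\nu\ge3$. An axis-parallel square of any size has $\nu\le12$.

For $x=(x_1,x_2)$ and $k\in\Z^2$ write $x^k=x_1^{k_1}x_2^{k_2}$, and put
\[
f_W(x)=\sum_{w\in W}x^w .
\]
We use the following theorem of \citet{Brion}. Let $P$ be a convex polygon with integer vertices. For a vertex $p$, let $Q_p$ be the cone generated by $P-p$, and let $f_{Q_p}$ be the rational function with expansion $\sum_{k\in Q_p\cap\Z^2}x^k$. Then
\begin{equation}\label{eq:brion}
\sum_{w\in P\cap\Z^2}x^w=\sum_p x^pf_{Q_p}(x).
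\end{equation}
The next statement is the classical planar case of the signed cone decomposition of \citet{Barvinok}. What we add is the count of its terms by $\nu$.

\begin{proposition}\label{prop:cones}
Let $W$ be a convex window.

\noindent 1) The polynomial $f_W$ is a sum of at most $6\nu$ terms of the form
\begin{equation}\label{eq:terms}
\frac{\pm x^p}{1-x^\alpha}\qquad\text{or}\qquad\frac{\pm x^p}{(1-x^\alpha)(1-x^\beta)},
\end{equation}
where $p\in W$, the vectors $\alpha,\beta$ are nonzero elements of $W-W$, and $\det(\alpha,\beta)=\pm1$.

\noindent 2) There is a sequence of at most $6\nu$ integer vectors in which consecutive vectors have determinant $\pm1$, and which contains a vector parallel to each side of $\conv(W)$.
\end{proposition}

\begin{proof}
Fix a vertex $p$ of $P=\conv(W)$. The convex hull of the nonzero integer points of $Q_p$ is bounded by two rays and a polygonal line, known as the Klein sail. Let $\alpha_0,\dots,\alpha_s$ be the vertices of the sail, where $s=s(p)$. The ends $\alpha_0$ and $\alpha_s$ are the primitive vectors on the sides of $Q_p$. The sail lies in the triangle with vertices $0,\alpha_0,\alpha_s$, and this triangle lies in $P-p$. Hence all integer points of the sail belong to $W-p$.

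Let $\beta_i\in W-W$ be the primitive vector in the direction of $\alpha_i-\alpha_{i-1}$. The triangle with vertices $0,\alpha_{i-1},\alpha_{i-1}+\beta_i$ contains no other integer points. Therefore
\[
\det(\alpha_{i-1},\beta_i)=\det(\alpha_i,\beta_i)=\pm1 .
\]
The cone $Q_p$ is the disjoint union of the ray through $\alpha_s$ and the sets $\cone(\alpha_{i-1},\beta_i)\setminus\cone(\alpha_i,\beta_i)$, $1\le i\le s$. Thus
\begin{equation}\label{eq:sail}
f_{Q_p}(x)=\frac1{1-x^{\alpha_s}}+\sum_{i=1}^s\frac1{1-x^{\beta_i}}\Bigl(\frac1{1-x^{\alpha_{i-1}}}-\frac1{1-x^{\alpha_i}}\Bigr),
\end{equation}
which has $2s+1$ terms.

We now count the vertices of all the sails. Let $q=p+\alpha_i$. Since $\alpha_i$ is a vertex of the hull, some closed half-plane contains $q$ and no pixel of $W\setminus\{p,q\}$. So $q$ is shallow. Moreover, a given $q$ arises from at most three vertices $p$. Indeed, if $q$ is not a vertex of $P$, fix three vertices of $P$ whose convex hull contains $q$. The half-plane contains one of them, and that one must be $p$. If $q$ is a vertex of $P$, it is an extreme point of the triangle $p,\,p+\alpha_0,\,p+\alpha_s$, and then $p$ is one of its two neighbours. Consequently
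\[
\sum_p\bigl(s(p)+1\bigr)\le3\nu .
\]
Together with (\ref{eq:brion}) and (\ref{eq:sail}), this proves 1).

For 2), go around $P$ and list $\alpha_0,\beta_1,\alpha_1,\dots,\beta_s,\alpha_s$ at each vertex, starting from the side along which the vertex is reached. The last vector of one list is the negative of the first vector of the next, and we keep only one of the two.
\end{proof}

\subsection{Computational complexity: upper bounds}

Running sums for rectangles are standard in image processing; see \citet{McDonnell}. Octagons and other polygons are considered by \citet{GJ} and \citet{Sun}. Proposition~\ref{prop:cones} gives an exact algorithm of this kind for every convex window.

Number the pixels row by row, using the linear map $\kappa(k)=k_1+Nk_2$, and put $Y(z)=\sum_{k\in\Lambda}Y_kz^{\kappa(k)}$.

\medskip
\noindent\textbf{Algorithm 1 (Running sums).}
\begin{itemize}
\item Step 1. In each term (\ref{eq:terms}), replace every monomial $x^k$ by $z^{-\kappa(k)}$. Rewrite the result so that its denominator has only factors $1-z^n$ with $n>0$.
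\item Step 2. Multiply $Y(z)$ by each term. Division by $1-z^n$ is a running sum with stride $n$. For each $t\in T$, add up the resulting coefficients of $z^{\kappa(t)}$.
\item Step 3. Return the smallest total, divided by $|W|$.
\end{itemize}

The second algorithm is the usual tiled FFT convolution. Let $L$ be the power of two with $2d\le L<4d$.

\medskip
\noindent\textbf{Algorithm 2 (Fourier transform).}
\begin{itemize}
\item Step 1. Cover $T$ by blocks of $d\times d$ positions. For each block take an $L\times L$ tile that contains its windows, with zeros outside the screen.
\item Step 2. Apply the radix-2 FFT to each tile. Multiply by $L^{-2}f_W(x)$, where $x$ runs over the pairs of $L$-th roots of unity, and apply the unnormalized inverse transform. This gives the sums $S_t$ of the block.
\item Step 3. Return the smallest sum, divided by $|W|$.
\end{itemize}

\begin{theorem}\label{thm:upper}
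Assume (\ref{eq:width}). For a convex window, Algorithm 1 computes $\widehat a_W$ at cost at most $(18\nu+3)N^2$. For any window, Algorithm 2 computes $\widehat a_W$ at cost at most $CN^2\log d$.
\end{theorem}

\begin{proof}
The map $\kappa$ is injective on $\Lambda\supseteq W$. Hence no denominator becomes zero in Algorithm 1, and $S_t$ is the coefficient of $z^{\kappa(t)}$ in $Y(z)\sum_wz^{-\kappa(w)}$. Expanding all terms in Laurent series at $z=0$ shows that the algorithm is correct.

Step 1 does not involve the image. It uses the identity $1/(1-z^{-n})=-z^n/(1-z^n)$, so each numerator becomes $\pm z^{n_0}$ with $n_0\ge-\kappa(p)$. The running sums are needed only at the indices $\kappa(t)-n_0\le\kappa(t+p)<N^2$. One term therefore costs at most $2N^2$ for the running sums and $N^2$ for updating the totals. Step 3 costs at most $3N^2$.

In Algorithm 2 we treat real and imaginary parts separately. Suppose that $n\lambda$ is a sum of at most $n$ roots of unity. Then $n\lambda$ is an algebraic integer and all conjugates of $\lambda$ have modulus at most $1$, so $H(\lambda)\le n$. This applies with $n=2$ to the sines and cosines in the FFT. It applies with $n=2L^2$ to the real and imaginary parts of $L^{-2}f_W(x)$, which are used $O(L^2)$ times per tile. So each of the $O(N^2/d^2)$ tiles costs $O(L^2\log L)$.
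\end{proof}

\section{A lower bound for arbitrary windows}\label{sec:lower}

From now on, integrals, norms and inner products of functions refer to the uniform probability measure on the torus $|x_1|=|x_2|=1$. Define
\begin{equation}\label{eq:A}
g=\tfrac12\log\bigl(1+|f_W|^2\bigr),\qquad A(W)=\int g .
\end{equation}

Lower bounds for linear computations by means of determinants go back to \citet{Morgenstern}. \citet{Chazelle97,Chazelle98} obtained bounds of order $n\log\log n$ and $n\log n$ for summing $n$ weighted points over $n$ boxes and over $n$ half-planes, respectively. There the points and the ranges are chosen to be hard. \citet{BL} obtained the order $n\log n$ for convolution with a random kernel, by circuits with bounded coefficients. In our problem the window is prescribed and only a minimum is requested. We are not aware of an earlier superlinear bound for scanning with a disc or with any other fixed convex shape.

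The proof of the next proposition combines three known ideas. A perturbation argument in the spirit of \citet{Rabin} deals with the minimum. Morgenstern's argument, in the volume form described by \citet[Section~3]{BL}, is applied at every place of a number field. A Szeg\H{o}-type inequality then estimates the volume.

\begin{proposition}\label{prop:lower}
Let $W$ be any window satisfying (\ref{eq:width}). Every algorithm that computes $\widehat a_W$ has cost at least
\[
\max\Bigl\{|T|-1,\ \ |T|\Bigl(\frac{A(W)}{\log2}-\frac12\Bigr)\Bigr\}
\]
on some nonempty open set of images.
\end{proposition}

\begin{proof}
Regard the $S_t$ as linear forms on $\R^\Lambda$. Let $\Gamma$ be their Gram matrix, and let $\Gamma_U$ be its principal submatrix indexed by $U\subseteq T$. Let $w_0$ be the lexicographically smallest pixel of $W$. The coefficients of the forms $S_t$, $t\in U$, at the pixels of $U+w_0$ make up a triangular matrix with unit diagonal. So these forms are independent, and one of their maximal minors is $\pm1$.

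\medskip
\emph{Part I.} Fix a nonempty $U\subseteq T$. We find a path of the tree, followed by an open set of images, on which the tested values and the returned value include a basis of $V=\operatorname{span}\{S_t:t\in U\}$.

The values used in the tree form a finite set $\mathcal F$ of affine functions of $Y$. Let $Z$ be the common kernel of the $S_t$, $t\in U$. By independence, the conditions $S_t>0$, $t\in T\setminus U$, define a nonempty open subset of $Z$. Choose $y$ in this subset so that every member of $\mathcal F$ that vanishes at $y$ vanishes on all of $Z$. Such members are linear forms belonging to $V$. Choose an image $y'$ outside the kernels of the nonzero ones, with $S_t(y')>0$ for all $t\in U$.

For small $\epsilon>0$, every nonzero member of $\mathcal F$ has a nonzero sign at $y+\epsilon y'$, and the sign does not depend on $\epsilon$. So these images, together with a neighbourhood of each, follow one path $\pi$. Also $\widehat a_W(y+\epsilon y')>0$. Let $\mathcal E\subset V$ consist of the values that are tested or returned on $\pi$ and vanish at $y$.

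Suppose that $\mathcal E$ does not span $V$. Then there is an image $y''$ that is annihilated by $\mathcal E$ and has $S_t(y'')\ne0$ for some $t\in U$. Scale it so that $S_t(y'+y'')<0$. For small $\epsilon$, each value tested or returned on $\pi$ has the same sign at $y+\epsilon(y'+y'')$ as at $y+\epsilon y'$. The algorithm therefore returns a positive number at $y+\epsilon(y'+y'')$, where $\widehat a_W$ is negative. This contradiction shows that $\mathcal E$ spans $V$.

For $U=T$ we get at least $|T|-1$ tests, which is the first bound.

\medskip
\emph{Part II.} We show that the cost of $\pi$ is at least $\frac12\log_2\det\Gamma_U$.

Let $\mathbb K$ be a number field containing all multipliers of the algorithm. For a place $\sigma$ of $\mathbb K$, let $|\cdot|_\sigma$ extend the usual real or $p$-adic absolute value of $\mathbb Q$, and put $n_\sigma=[\mathbb K_\sigma:\mathbb Q_\sigma]/[\mathbb K:\mathbb Q]$. The archimedean weights $n_\sigma$ add up to $1$. The product formula and the definition of the height read
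\begin{equation}\label{eq:height}
\prod_\sigma|\lambda|_\sigma^{n_\sigma}=1\quad(\lambda\ne0),\qquad H(\lambda)=\prod_\sigma\max(1,|\lambda|_\sigma)^{n_\sigma};
\end{equation}
see \citet[Chapter~1]{BG}.

Let $m=|U|$. For linear forms $\ell_1,\dots,\ell_m$ over $\mathbb K$, let $\ell_1\wedge\dots\wedge\ell_m$ be the vector of their $m\times m$ minors. Measure it by the Euclidean norm if $\sigma$ is archimedean, and by the maximum norm otherwise. At each stage of $\pi$, let $\mu_\sigma$ be the largest norm obtained when the $\ell_i$ are linear parts of available values.

Initially $\mu_\sigma=1$. A new form occurs at most once in a nonzero wedge product. So an addition or subtraction at most doubles $\mu_\sigma$ at archimedean places, and does not increase it at the others. Multiplication by $\lambda$ increases $\mu_\sigma$ by a factor of at most $\max(1,|\lambda|_\sigma)$. At the end of $\pi$ we thus have $\prod_\sigma\mu_\sigma^{n_\sigma}\le2^{\operatorname{cost}(\pi)}$.

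The basis found in Part I has wedge product $\gamma\omega$, where $\omega=\bigwedge_{t\in U}S_t$ and $\gamma\ne0$. The vector $\omega$ has integer coordinates, one of which is $\pm1$. Hence $\gamma\in\mathbb K$, and $\omega$ has norm $1$ at nonarchimedean places. At archimedean places its norm is $(\det\Gamma_U)^{1/2}$, by the Cauchy--Binet formula. The factor $\gamma$ cancels by the product formula, and we obtain $(\det\Gamma_U)^{1/2}\le2^{\operatorname{cost}(\pi)}$.

\medskip
\emph{Part III.} It remains to choose $U$. We have $(I+\Gamma)_{t,t'}=\int e^{2g}x^{t-t'}$. Let $(\phi_j)$ be an orthonormal eigenbasis of this matrix, and put $P_j(x)=\sum_t\phi_j(t)x^t$. The eigenvalues are $\int e^{2g}|P_j|^2$. Moreover $\int|P_j|^2=1$, and $\sum_j|P_j|^2=|T|$ everywhere on the torus. Jensen's inequality gives
\[
\log\det(I+\Gamma)\ge\sum_j\int2g\,|P_j|^2=2|T|A(W).
\]
Since $\det(I+\Gamma)=\sum_{U\subseteq T}\det\Gamma_U$, some $U$ has $\det\Gamma_U\ge2^{-|T|}e^{2|T|A(W)}$. If this $U$ is empty, the second bound is nonpositive. Otherwise it follows from Part II.
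\end{proof}

\begin{remark}
Only the sign of the output was used. An algorithm that merely locates a minimizing window can produce this sign with fewer than $|W|\le|T|$ further additions. So locating the window costs at least $|T|(A(W)/\log2-3/2)$. The same proofs apply to the largest average, which estimates the particle intensity.
\end{remark}

\section{Convex windows with linear complexity}\label{sec:main}

We now bound $A(W)$ from below in terms of the geometry of $W$. The closest earlier result we know is the two-dimensional Paley inequality of \citet{Yudin}. It bounds the $L^1$ norm of a trigonometric polynomial with spectrum in a strictly convex domain from below, in terms of the boundary coefficients. An $L^1$ bound cannot serve here, because $\|f_W\|_1$ is unbounded already for squares. We need to show that $f_W$ is large on a substantial part of the torus.

The idea is to divide $f_W$ by the outer function with modulus $e^g$, taken with respect to a half-plane as in \citet{HL}. The quotient is bounded by $1$, and it has a Fourier coefficient equal to $e^{-A(W)}$ at a vertex of the window. When the half-plane rotates, this coefficient visits one vertex after another, while the quotient changes little in $L^2$. A bounded function cannot have many large coefficients, so $A(W)$ must be large. Shallow pixels that are not vertices need an additional combinatorial argument.

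\begin{theorem}\label{thm:main}
Let $W$ be a convex window of width $d$ with $\nu$ shallow pixels, and let costs be as in Definition~\ref{def:alg}.

\medskip
\noindent 1. We have
\[
\tfrac12\log\nu-\tfrac52\log\log\nu-C\ \le\ A(W)\ \le\ C\log\nu .
\]

\noindent 2. For every $N\ge2d$,
\[
c\,N^2\log\nu\ \le\ \Cost_N(W)\ \le\ C\,N^2\min\{\nu,\ \log d\}.
\]

\noindent 3. A sequence of convex windows $W_N$ of widths at most $N/2$ satisfies $\Cost_N(W_N)=O(N^2)$ if and only if $\nu(W_N)$ is bounded.
\end{theorem}

\begin{remark}
The factor $\frac12$ in Part 1 is best possible. The convex window $W=\{(i,j):0\le i\le n,\ i^2\le j\le n^2\}$ has $n+2$ vertices, and $\|(1-x_2)f_W\|_2^2=2(n+1)$. Since $\int\log|1-x_2|=0$, Jensen's inequality gives
\[
A(W)=\tfrac12\int\log\bigl(|1-x_2|^2+|(1-x_2)f_W|^2\bigr)\le\tfrac12\log(2n+4)\le\tfrac12\log(2\nu).
\]
The order $N^2\log\nu$ in Part 2 is attained by discs, as the proof of Theorem~\ref{thm:shapes} shows.
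\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part I.} Write $f=f_W$ and $A=A(W)$, and let $v$ be the number of vertices of $P=\conv(W)$. The upper bound for $A$ is contained in the first lemma, which is also needed for the lower bound.

\begin{lemma}\label{lem:moment}
We have $\|g\|_2\le C\log\nu$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
In (\ref{eq:terms}), the variables $x^\alpha$ and $x^\beta$ are independent and uniform on the unit circle. The function $|1-z|^{-1/2}$ is integrable on this circle. Proposition~\ref{prop:cones} and subadditivity of the square root therefore give
\[
\int e^{g/2}\le1+\int|f|^{1/2}\le C\nu .
\]
So the set $\{g>s\}$ has measure at most $\min(1,C\nu e^{-s/2})$. Since $g\ge0$, integration against $2s\,ds$ gives $\int g^2\le C\log^2\nu$.
\end{proof}

Call a unit vector $u\in\R^2$ a \emph{generic direction} if $u\cdot k\ne0$ for all nonzero $k\in\Z^2$. For such $u$ define
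\[
G_u=A+2\sum_{u\cdot k>0}\langle g,x^k\rangle\,x^k,\qquad\Phi_u=e^{-G_u}.
\]
The function $g$ is real and smooth. Hence the series converges absolutely, and $\operatorname{Re}G_u=g$. Expanding the exponential, we find
\begin{equation}\label{eq:outer}
|\Phi_u|=e^{-g},\qquad\langle\Phi_u,1\rangle=e^{-A},\qquad\langle\Phi_u,x^k\rangle=0\quad\text{if }u\cdot k<0 .
\end{equation}

Let $p(u)$ and $q(u)$ be the pixels $w\in W$ with the smallest and the second smallest value of $u\cdot w$, and put $\delta(u)=q(u)-p(u)$. The vertices of $P$ are the pixels $p(u)$. Every other shallow pixel equals $q(u)$ for some generic $u$. Indeed, its half-plane can be slightly enlarged and then slightly rotated without changing the intersection with $W$.

Since $\langle f\Phi_u,x^k\rangle=\sum_{w\in W}\langle\Phi_u,x^{k-w}\rangle$, the relations (\ref{eq:outer}) give two identities:
\begin{align}
\langle f\Phi_u,x^{p(u)}\rangle&=e^{-A},\label{eq:first}\\
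\langle f\Phi_u,x^{q(u)}\rangle-\langle\Phi_u,x^{\delta(u)}\rangle&=e^{-A}.\label{eq:second}
\end{align}
The next lemma is a Bessel inequality in which the function may change with the frequency. Its proof uses the dyadic decomposition of the Rademacher--Menshov theorem.

\begin{lemma}\label{lem:bessel}
Let $u_0,\dots,u_{m-1}$ be generic directions in an arc of length less than $\pi$, and let $k_0,\dots,k_{m-1}\in\Z^2$ be distinct. If $h$ is continuous and $|h|\le e^g$, then
\[
\Bigl(\sum_j|\langle h\Phi_{u_j},x^{k_j}\rangle|^2\Bigr)^{1/2}\le1+2\|g\|_2\lceil\log_2m\rceil .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Number the directions in their order along the arc, and put $F_j=h\Phi_{u_j}$. Then $|F_j|\le1$. The difference $G_{u_i}-G_{u_j}$ is purely imaginary, so $|F_i-F_j|\le|G_{u_i}-G_{u_j}|$. By Parseval's identity,
\[
\|F_i-F_j\|_2^2\le4\sum_{k:\ (u_i\cdot k)(u_j\cdot k)<0}|\langle g,x^k\rangle|^2 .
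\]
For each $k\ne0$, the product $u\cdot k$ changes sign at most once on the arc. Hence, for any disjoint intervals of indices $[i_n,j_n]$,
\begin{equation}\label{eq:variation}
\sum_n\|F_{i_n}-F_{j_n}\|_2^2\le4\|g\|_2^2 .
\end{equation}

Put $j(s)=2^s\lfloor j/2^s\rfloor$ and $J=\lceil\log_2m\rceil$. Then
\[
F_j=F_0+\sum_{s=0}^{J-1}\bigl(F_{j(s)}-F_{j(s+1)}\bigr).
\]
For fixed $s$, each nonzero difference equals $F_{(2n+1)2^s}-F_{2n\cdot2^s}$ for some $n$, and the corresponding intervals of indices are disjoint. Apply Bessel's inequality to each of these functions, and then use (\ref{eq:variation}). This gives
\[
\sum_j|\langle F_{j(s)}-F_{j(s+1)},x^{k_j}\rangle|^2\le4\|g\|_2^2 .
\]
Also $\sum_j|\langle F_0,x^{k_j}\rangle|^2\le1$. The triangle inequality in $\mathbb C^m$ proves the lemma.
\end{proof}

Divide the circle of directions into three equal arcs. In one of them there are $m\ge v/3$ generic directions with distinct $p(u)$. Lemma~\ref{lem:bessel} with $h=f$, combined with (\ref{eq:first}), yields
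\begin{equation}\label{eq:vertices}
\sqrt{v/3}\;e^{-A}\le1+2\|g\|_2\lceil\log_2v\rceil .
\end{equation}
When there are few vertices we use (\ref{eq:second}) instead. This requires both of its frequencies to take many values.

\begin{lemma}\label{lem:DS}
Suppose that $v\le\nu/7$. Then one of the three arcs contains $n\ge c\nu/\log\nu$ generic directions whose pixels $q(u)$ are distinct and whose vectors $\delta(u)$ are distinct.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:DS}]
Let $u,u',u''$ be generic directions lying in this order on one of the arcs. We first show that
\begin{equation}\label{eq:between}
\delta(u)=\delta(u'')=\delta\quad\Longrightarrow\quad p(u')+\delta\in W .
\end{equation}
Choose linear coordinates $(\xi,\eta)$ in which $\delta=(0,1)$. The functionals $u$ and $u''$ are positive on $\delta$, and $u'$ is a positive combination of them. Up to positive factors, all three have the form $\eta-\tau\xi$, and the slope $\tau$ of $u'$ lies between the other two. The minimizer of $\eta-\tau\xi$ on $P$ is the lower end of a vertical chord, and its abscissa is nondecreasing in $\tau$. The length of the vertical chord is a concave function of the abscissa. It is at least $1$ at $p(u)$ and at $p(u'')$, and hence also at $p(u')$. So the lattice point $p(u')+\delta$ lies in $P$. As $W$ is convex, this proves (\ref{eq:between}).

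Next, five directions $u_1,\dots,u_5$ in order on the arc cannot have the vectors $\delta,\delta',\delta,\delta',\delta$ with $\delta\ne\delta'$. Otherwise, (\ref{eq:between}) would show that $p(u_2)+\delta$ is a pixel of $W$ different from $p(u_2)$ and from $q(u_2)=p(u_2)+\delta'$. This forces $u_2\cdot(\delta-\delta')>0$. In the same way $u_3\cdot(\delta-\delta')<0$ and $u_4\cdot(\delta-\delta')>0$. But $u\cdot(\delta-\delta')$ changes sign at most once on the arc.

One of the arcs contains at least $(\nu-v)/3\ge2\nu/7$ generic directions with distinct $q(u)$. List their vectors $\delta(u)$ in order. Two consecutive entries can be equal only if $p(u)$ changes between them, and this happens at most $v$ times. After deleting immediate repetitions, we are left with a sequence of length at least $\nu/7$ that has no alternating subsequence of length five.

By a theorem of \citet{DS}, a sequence on $n$ symbols with no immediate repetition and no alternating subsequence of length five has length at most $Cn\log(n+1)$. So our list contains $n\ge c\nu/\log\nu$ different vectors. Keep one direction for each of them.
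\end{proof}

Put $R=1+2\|g\|_2\lceil\log_2\nu\rceil$. By Lemma~\ref{lem:moment}, $R\le C\log^2\nu$. If $v>\nu/7$, then (\ref{eq:vertices}) gives $\sqrt{\nu/21}\,e^{-A}\le R$. If $v\le\nu/7$, take the $n\le\nu$ directions of Lemma~\ref{lem:DS}. Apply Lemma~\ref{lem:bessel} once with $h=f$ and the frequencies $q(u)$, and once with $h=1$ and the frequencies $\delta(u)$. By (\ref{eq:second}), we get $\sqrt n\,e^{-A}\le2R$. In both cases
\[
e^A\ge c\,\nu^{1/2}(\log\nu)^{-5/2},
\]
which finishes Part I.

\medskip
\emph{Part II.} The upper bound is Theorem~\ref{thm:upper}. By Part I there is an absolute constant $\nu_0$ such that $A/\log2-\frac12\ge\frac12\log\nu$ whenever $\nu\ge\nu_0$. In that case the second bound of Proposition~\ref{prop:lower} and (\ref{eq:width}) give $\Cost_N(W)\ge\frac18N^2\log\nu$. If $\nu<\nu_0$, the first bound gives $\Cost_N(W)\ge N^2/4\ge cN^2\log\nu$.

\medskip
\emph{Part III.} The third statement follows at once from the second.
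\end{proof}

\section{Application to circular and polygonal windows}\label{sec:shapes}

In applications one chooses a shape and scales it to the size of the particles or of the gaps between them. Let $B\subset\R^2$ be a compact convex set with nonempty interior. For large $r$,
\[
W_r=rB\cap\Z^2
\]
is a convex window, and its width $d_r$ is of order $r$. We say that a polygon has \emph{rational slopes} if each of its sides is parallel to a nonzero integer vector. A slope $\tau$ is \emph{badly approximable} if $|n\tau-m|\ge c/n$ for all integers $m$ and $n\ge1$. Every quadratic irrational has this property.

\begin{theorem}\label{thm:shapes}
Let costs be as in Definition~\ref{def:alg}. The following statements hold for large $r$, uniformly in $N\ge2d_r$, with constants depending only on $B$.

\medskip
\noindent 1. If $B$ is a polygon with rational slopes, then $\Cost_N(W_r)\le CN^2$.

\medskip
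\noindent 2. For every other $B$, we have $\Cost_N(W_r)/N^2\to\infty$ as $r\to\infty$.

\medskip
\noindent 3. If $B$ is a polygon with a side of badly approximable slope, then $\Cost_N(W_r)\ge cN^2\log\log r$.

\medskip
\noindent 4. If the boundary of $B$ contains a $C^2$ arc of nonzero curvature, and in particular if $B$ is a disc, then
\[
c\,N^2\log r\le\Cost_N(W_r)\le C\,N^2\log r .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $\nu(W_r)$. Put $P_r=r^{-1}\conv(W_r)\subseteq B$. Fix a disc inside $B$, and shrink it towards a point $y\in B$ until its radius is $1/r$. The shrunken disc lies in $B$ and contains a point of $r^{-1}\Z^2$. Therefore
\begin{equation}\label{eq:hausdorff}
\operatorname{dist}(y,P_r)\le C/r\qquad\text{for all }y\in B .
\end{equation}

\emph{Part I.} Let $\rho$ be twice the largest length of the primitive vectors parallel to the sides of $B$. Suppose that $w\in W_r$ lies within distance $\rho$ of at most one of the lines bounding $rB$. Let $\beta$ be a primitive vector parallel to that line, or to any side if there is no such line. Then $w\pm\beta$ and $w\pm2\beta$ belong to $W_r$. A closed half-plane containing $w$ contains at least two of these four pixels, so $w$ is not shallow.

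For large $r$, each remaining pixel is within distance $\rho$ of two nonparallel bounding lines. These pixels lie in a bounded number of parallelograms of bounded size. Hence $\nu(W_r)\le C$.

\medskip
\emph{Part II.} Suppose that $\nu(W_r)$ stays bounded along a sequence $r\to\infty$. We show that $B$ is a polygon with rational slopes. Consider the sequences of vectors given by Proposition~\ref{prop:cones}. For consecutive vectors $\alpha,\beta$, the angle between their lines satisfies
\begin{equation}\label{eq:angle}
\sin\angle(\alpha,\beta)=\frac1{|\alpha|\,|\beta|}.
\end{equation}
After passing to a subsequence, the number of vectors and the number of vertices of $P_r$ are constant, the direction of each vector converges, and each vertex converges. By (\ref{eq:hausdorff}), $B$ is the convex hull of the limit vertices. It is thus a polygon, and each of its sides is parallel to one of the limit directions.

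Suppose that some limit direction has irrational slope. Then the lengths of the corresponding integer vectors tend to infinity. By (\ref{eq:angle}), their neighbours in the sequence have the same limit direction. By induction all the limit directions coincide, and all sides of $B$ are parallel. This is impossible, so all slopes are rational.

\medskip
\emph{Part III.} Let $\ell$ be the given side. For a nonzero integer vector $\alpha$, let $\vartheta(\alpha)\in(0,\pi/2]$ be the angle between its line and $\ell$. Bad approximability gives $\vartheta(\alpha)\ge c/|\alpha|^2$. For neighbours $\alpha,\beta$ in the sequence of Proposition~\ref{prop:cones}, equation (\ref{eq:angle}) now yields
\[
\vartheta(\beta)\le\vartheta(\alpha)+C\sqrt{\vartheta(\alpha)\vartheta(\beta)} .
\]
Hence $\vartheta(\beta)\le C_1\vartheta(\alpha)$ for a constant $C_1>1$.

View $\ell$ as the horizontal bottom side of $B$. By (\ref{eq:hausdorff}), $P_r$ contains points within $C/r$ of both ends of $\ell$. Over the middle third of $\ell$, the lower boundary of $P_r$ is therefore a convex function with values in $[0,C/r]$. Its one-sided slopes at the midpoint are $O(1/r)$, so some side of $P_r$ has $\vartheta\le C/r$. The same argument, applied to a side of $B$ adjacent to $\ell$, gives a side of $P_r$ with $\vartheta\ge c$. Both directions occur in a sequence of length at most $6\nu(W_r)$. It follows that $C_1^{6\nu(W_r)}\ge cr$, and so $\nu(W_r)\ge c\log r$.

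\medskip
\emph{Part IV.} Fix a compact subarc in the interior of the curved arc. Uniformly over its points $y$ and for small $\epsilon$, any point of $B$ within distance $\epsilon$ of the tangent at $y$ is within $C\sqrt\epsilon$ of $y$. By (\ref{eq:hausdorff}), some vertex of $P_r$ is within $C/r$ of this tangent. So every point of the subarc is within $Cr^{-1/2}$ of a vertex, and $P_r$ has at least $c\sqrt r$ vertices. Hence $\nu(W_r)\ge c\sqrt r$, which gives the lower bound. The upper bound follows from $d_r\le Cr$.
\end{proof}

For example, a regular octagon with a horizontal side can be scanned in linear time. A regular hexagon cannot, in any orientation. The square of \citet{LHS} loses the property when it is rotated by $30$ degrees. The number of vertices alone does not decide the matter. For the lattice triangles with vertices $(0,0)$, $(n,0)$, $(0,\lfloor n\sqrt2\rfloor)$, the argument of Part II gives $\nu\to\infty$.

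In particle picking for electron microscopy, local averages under a mask are computed by the FFT \citep{Roseman}. For a circular mask, Part 4 shows that the order of cost of the tiled FFT cannot be improved in our model, even if only the smallest average is wanted. The same holds for the ring $\{w\in\Z^2:r/2\le|w|\le r\}$. Indeed, (\ref{eq:vertices}) does not use convexity, $\|g\|_2\le\log(1+|W|)$ for every window, and for large $r$ the ring has the same convex hull as the digital disc. So $A(W)\ge c\log r$, and Proposition~\ref{prop:lower} applies.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:shapes} also hold for computing all the sums $S_t$ in the classical bounded coefficient model. That model has no branching, and allows any real multiplier of modulus at most $2$ at unit cost. The sums themselves are then available at the end, so the ordinary absolute value alone gives Part II of the proof of Proposition~\ref{prop:lower}. The $|T|$ outputs give the linear bound. Algorithms 1 and 2 use only multipliers of modulus at most $1$.
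\end{remark}

\begin{remark}\label{rem:scope}
Our lower bounds concern exact, worst-case computation, as does Theorem 1 of \citet{LHS}. They do not cover approximations, windows whose digitized boundary varies with the position, or the average cost under a particular noise distribution.

The charge for constants also matters. The preprint \citet{OpenAI} computes a Fourier transform of length $n$ in $O(n(\log n)^{1-10^{-13}})$ operations, with unrestricted constants at unit cost. With that transform and that accounting, Algorithm 2 would scan with a disc in $o(N^2\log r)$ operations.

Finally, we have not determined the exact order of the cost for polygons with an irrational slope. For the regular hexagon with a horizontal side, our bounds place the cost per pixel between $c\log\log r$ and $C\log r$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Barvinok(1994)]{Barvinok}
A.~I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Mathematics of Operations Research}, 19:769--779, 1994.

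\bibitem[Bombieri and Gubler(2006)]{BG}
E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem[Brion(1988)]{Brion}
M.~Brion. Points entiers dans les poly\`edres convexes. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 21:653--663, 1988.

\bibitem[B\"urgisser and Lotz(2004)]{BL}
P.~B\"urgisser and M.~Lotz. Lower bounds on the bounded coefficient complexity of bilinear maps. \emph{Journal of the ACM}, 51:464--482, 2004. arXiv:cs/0301016.

\bibitem[Chazelle(1997)]{Chazelle97}
B.~Chazelle. Lower bounds for off-line range searching. \emph{Discrete and Computational Geometry}, 17:53--65, 1997.

\bibitem[Chazelle(1998)]{Chazelle98}
B.~Chazelle. A spectral approach to lower bounds with applications to geometric searching. \emph{SIAM Journal on Computing}, 27:545--556, 1998.

\bibitem[Davenport and Schinzel(1965)]{DS}
H.~Davenport and A.~Schinzel. A combinatorial problem connected with differential equations. \emph{American Journal of Mathematics}, 87:684--694, 1965.

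\bibitem[Glasbey and Jones(1997)]{GJ}
C.~A. Glasbey and R.~Jones. Fast computation of moving average and related filters in octagonal windows. \emph{Pattern Recognition Letters}, 18:555--565, 1997.

\bibitem[Helson and Lowdenslager(1958)]{HL}
H.~Helson and D.~Lowdenslager. Prediction theory and Fourier series in several variables. \emph{Acta Mathematica}, 99:165--202, 1958.

\bibitem[Kulldorff(1997)]{Kulldorff}
M.~Kulldorff. A spatial scan statistic. \emph{Communications in Statistics: Theory and Methods}, 26:1481--1496, 1997.

\bibitem[Langovoy et~al.(2013)]{LHS}
M.~Langovoy, M.~Habeck, and B.~Sch\"olkopf. Spatial statistics, image analysis and percolation theory. arXiv:1310.8574, 2013.

\bibitem[McDonnell(1981)]{McDonnell}
M.~J. McDonnell. Box-filtering techniques. \emph{Computer Graphics and Image Processing}, 17:65--70, 1981.

\bibitem[Morgenstern(1973)]{Morgenstern}
J.~Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. \emph{Journal of the ACM}, 20:305--306, 1973.

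\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Rabin(1972)]{Rabin}
M.~O. Rabin. Proving simultaneous positivity of linear forms. \emph{Journal of Computer and System Sciences}, 6:639--650, 1972.

\bibitem[Roseman(2003)]{Roseman}
A.~M. Roseman. Particle finding in electron micrographs using a fast local correlation algorithm. \emph{Ultramicroscopy}, 94:225--236, 2003.

\bibitem[Sun(2006)]{Sun}
C.~Sun. Moving average algorithms for diamond, hexagon, and general polygonal shaped window operations. \emph{Pattern Recognition Letters}, 27:556--566, 2006.

\bibitem[Yudin(2001)]{Yudin}
V.~A. Yudin. Multidimensional versions of Paley's inequality. \emph{Mathematical Notes}, 70:860--865, 2001.

\end{thebibliography}

\end{document}
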